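# The Least Overshoot of Periodic Event-Triggered Synchronization on a Path of Scalar Agents with Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unstable agents drift apart while their messages are in transit. In the periodic event-triggered protocol of Garcia, Cao and Casbeer, each agent steers toward open-loop models of its neighbors, and the guarantee on the disagreement requires a small delay. This paper determines how far that requirement can be relaxed for a long path of $N$ noise-free scalar agents $\dot x_i=ax_i+u_i$, $a>0$, with constant delay $d$. The form of the control law is kept. The triggering rule, the sampling period and the individual gains are optimized, subject to the sampled local loops being non-oscillatory. Let $d_*=\pi^2/(2aN^2)$. For bounded $d/d_*$, the least worst-case ratio of peak to initial disagreement is $N^{\max\{d/d_*-1,\,0\}}$ up to constant factors. For fixed $a$ and $d$, its logarithm is asymptotic to $(2/\pi^2)adN^2\ln N$. Thus the admissible delay can be enlarged by a factor of order $N$, and beyond $d_*$ polynomial overshoot is unavoidable. The lower bound holds for every sequence of broadcasts. The matching design synchronizes exponentially with inter-event times above $d$, but relies on high, unequal gains and exact computation.

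## I. Introduction

Event-triggered communication lets the agents of a network choose when to transmit; see [1] for a survey. For linear agents, a common design gives each agent decoupled models of its neighbors, which are reset whenever a measurement arrives [2]. Garcia, Cao and Casbeer [3] combined this design with periodic event detection [4] and time-stamped delayed messages. Their controller compares an agent's *true* state with the *models* of its neighbors. Their delay theorem requires the delay to be small, and so does the related result for directed graphs in [5].

Such sufficient conditions do not say whether a better trigger could tolerate more delay. The question is difficult because a trigger can depend discontinuously on the whole history. It can also use the messages in transit as memory.

Known limits address other settings. Delay limits for linear output-feedback protocols with input delay are derived in [6]. Sensitivity peaks that grow along strings of unstable agents under time-invariant control are established in [7]. Delays on acyclic graphs are compensated exactly in [8], by transmitting predictions. These results do not optimize the broadcast instants of a given control law.

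The closest lower bounds concern averaging on a path. The fastest symmetric time-invariant chain has rate $\cos(\pi/N)$ [9]. Olshevsky and Tsitsiklis [10] proved that smooth, memoryless, time-invariant averaging needs at least $(N^2/30)\ln(1/\epsilon)$ steps. They point out that nonsmooth updates, memory and switching fall outside their result, and all three occur here. Order-of-magnitude bounds for arbitrarily scheduled diffusion without delay appear in [11], [12]. If the weights can be redesigned at every step, finite-time consensus is possible [13].

The present paper finds the least overshoot of the control law of [3] for scalar agents with non-oscillatory gains on a path. It has three main steps.

1. Without delay, no choice of local relaxation steps flattens a ramp at an asymptotically better rate than synchronous averaging, apart from a bounded additive term.
2. On every connected undirected graph, every delayed execution stays close to an undelayed relaxation. The error does not accumulate with time.
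3. On the path, suitably timed broadcasts exploit what is left by this error, and attain the resulting lower bound.

The remainder is organized as follows. Section II states the problem, and Section III treats relaxation without delays. Sections IV and V prove the lower and upper bounds. Section VI gives an example and Section VII concludes.

## II. Preliminaries

### A. Graph Theory

Consider a connected undirected graph on $\{1,\dots,N\}$. Node $i$ has neighbor set $\mathcal N_i$ and degree $N_i$. The adjacency, degree and Laplacian matrices are $\mathcal A$, $\mathcal D$ and $\mathcal L=\mathcal D-\mathcal A$. The matrix $W=\mathcal D^{-1}\mathcal A$ averages over neighbors. The *path* has edges $\{i,i+1\}$, and the *ramp* is the vector $(1,2,\dots,N)^T$. We write
$$\operatorname{osc}v=\max_i v_i-\min_i v_i,\qquad s^+=\max\{s,0\},\qquad \gamma=\frac{\pi^2}{2N^2}.$$

The *length* of a list of numbers is the sum of the absolute differences of consecutive entries. To *clip* a number to a closed interval is to replace it by the nearest point of the interval. We use the following fact twice.

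**(C)** If a list is clipped to an interval containing its first and last entries, its length decreases by at least twice the largest displacement.

Indeed, write $s=c(s)+e(s)$, where $c$ is the clipping map. Both $c$ and $e$ are nondecreasing, so the lengths of the two parts add up to the original length. The list of values of $e$ starts and ends at zero.

For a nonempty set $K$ of nodes of the path, let $z^K$ agree with $z$ on $K$, be linear between consecutive nodes of $K$, and be constant beyond the outermost ones. The following estimates are standard.

**Lemma 1.** *Let the graph be the path.*

*(a) Suppose that consecutive nodes of $K$ are at most $L$ apart and that each end of the path is within distance $L/2$ of $K$. Replace $z_i$ by $(Wz)_i$ simultaneously for all $i\notin K$, and do this $k$ times. The result is within $5e^{-\pi^2k/(2L^2)}\operatorname{osc}z$ of $z^K$ in the maximum norm.*

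*(b) For even $k\ge N^2$,*
$$\Big|(W^k)_{ij}-\frac{N_j}{N-1}\mathbf 1_{\{i-j\text{ even}\}}\Big|\le\frac{5e^{-\gamma k}}{N-1}.$$

*Proof.* See Appendix.

### B. Problem Statement

Let $a>0$, $t_\mu=\mu h$ and $d=ph$, where $p\ge1$ is an integer. For $t\in[t_\mu,t_{\mu+1})$ the agents obey
$$\dot x_i(t)=ax_i(t)-g_i\sum_{j\in\mathcal N_i}\big(x_i(t_\mu)-y_j(t_\mu)\big).\tag{1}$$
An agent may broadcast its current state at any sampling instant. The model is $y_j(t_\mu)=e^{a(t_\mu-s)}x_j(s)$, where $s$ is the last broadcast instant of agent $j$ with $s\le t_\mu-d$. If there is none, we take $s=0$, so the models are initially exact.

This is the protocol of [3, Section V] with $A=a$ and $B=1$, except that the gains may differ between agents. We assume that the gains are *non-oscillatory*:
$$\omega_i:=g_iN_i\frac{1-e^{-ah}}{a}\in[0,1].\tag{2}$$
Any nonnegative gains satisfy (2) when $h$ is small enough.

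A *triggering rule* is any assignment of broadcast instants to initial states. This covers static, dynamic, self-triggered and centralized rules. A *design* consists of $p$, gains satisfying (2), and a triggering rule. Its *overshoot* is
$$\Gamma=\sup_{\operatorname{osc}x(0)>0}\ \sup_{t\ge0}\frac{\operatorname{osc}x(t)}{\operatorname{osc}x(0)}.$$
Let $\Gamma^*$ be the infimum of $\Gamma$ over all designs on the path, and define the normalized delay
$$\vartheta=\frac{ad}{\gamma}=\frac d{d_*}.$$

For comparison, [3, Theorem 3] uses $g_i=2cP$ with $P>a$ and $c\ge1/\lambda_2(\mathcal L)$. Its hypothesis $\Upsilon<1/b_e$ implies
$$cPd<\frac1{\sqrt{N_iN(N-1)}}.$$
Hence $\omega_i\le2cPN_id<2/\sqrt N$, so (2) is automatic there for $N\ge4$. On the path $\lambda_2(\mathcal L)\le2\gamma$, and the same hypothesis forces
$$\vartheta<\frac{\sqrt2}{\sqrt{N(N-1)}}.\tag{3}$$
No result of [3] is used below.

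It is convenient to remove the common growth. Let $\xi(\mu)=e^{-at_\mu}x(t_\mu)$. Let $\zeta_i(\mu)$ be the value of $\xi_i$ at the last broadcast of agent $i$ up to sample $\mu$, or $x_i(0)$ if there is none. Integrating (1) gives
$$\xi_i(\mu+1)=(1-\omega_i)\xi_i(\mu)+\omega_i\big(W\zeta(\mu-p)\big)_i.\tag{4}$$
Between samples, $e^{-at}x_i(t)$ lies between $\xi_i(\mu)$ and $\xi_i(\mu+1)$.

As usual for asynchronous iterations [14], collect the variables in
$$Z(\mu)=\big(\zeta(\mu-p),\dots,\zeta(\mu),\xi(\mu)\big).$$
Along any execution $Z(\mu+1)=S_\mu Z(\mu)$. The matrix $S_\mu$ is row-stochastic and is determined by the set of agents that broadcast at sample $\mu+1$.

## III. Relaxation Without Delays

A *relaxation step* replaces a vector $v$ by
$$v'=v+\Theta(Wv-v),\qquad\Theta=\operatorname{diag}(\theta_i),\quad 0\le\theta_i\le1.$$
The matrix $\Theta$ may be chosen freely at every step. The next theorem will be used in Section IV. Its proof follows a weighted mean of logarithms, a device that goes back to Nash [15] and to Friedland and Karlin [16].

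**Theorem 1.** *Let the graph be the path with $N\ge5$. Put $n=N-2$ and $\lambda=\cos(\pi/n)$. If $w$ is obtained from the ramp by any $k$ relaxation steps, then*
$$w_N-w_1\ge\frac n2\lambda^k-2.$$

*Proof.* Write $s_e=v_{e+1}-v_e$ for $1\le e\le N-1$, and $s_0=s_N=0$. Call $v$ *increasing* if $s_1,s_{N-1}\ge0$ and $s_e>0$ for $2\le e\le N-2$. Put $\phi_e=\sin(\pi(e-1)/n)$. Then
$$\phi_1=\phi_{N-1}=0,\qquad\phi_{e-1}+\phi_{e+1}=2\lambda\phi_e,\qquad\sum_{e=2}^{N-2}\phi_e^2=\frac n2.$$
Define
$$\Phi(v)=\frac2n\sum_{e=2}^{N-2}\phi_e^2\ln s_e.$$

We first show that a step from an increasing vector satisfies
$$\Phi(v')\ge\Phi(v)+\ln\lambda.\tag{5}$$
For $2\le i\le N-1$ let
$$\alpha_i=\theta_is_{i-1}+(1-\theta_i)s_i,\qquad\beta_i=(1-\theta_i)s_{i-1}+\theta_is_i.$$
Then $\alpha_i\beta_i\ge s_{i-1}s_i$, and $s'_e=(\alpha_e+\beta_{e+1})/2>0$ for $2\le e\le N-2$. Concavity of the logarithm, with weights $\phi_{e\mp1}/(2\lambda\phi_e)$, gives
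$$2\lambda\phi_e^2\ln s'_e\ge\phi_{e-1}\phi_e\ln\frac{\lambda\phi_e\alpha_e}{\phi_{e-1}}+\phi_e\phi_{e+1}\ln\frac{\lambda\phi_e\beta_{e+1}}{\phi_{e+1}}.$$
Terms of weight zero are omitted, which is allowed because $\alpha_2,\beta_{N-1}\ge0$.

Sum over $e$ and pair the two terms that belong to node $i$. The ratios of the $\phi$'s cancel, so
$$\begin{aligned}
2\lambda\sum_{e=2}^{N-2}\phi_e^2\ln s'_e&\ge\sum_{i=3}^{N-2}\phi_{i-1}\phi_i\ln(\lambda^2\alpha_i\beta_i)\\
&\ge\sum_{i=3}^{N-2}\phi_{i-1}\phi_i\big(\ln(\lambda s_{i-1})+\ln(\lambda s_i)\big)=2\lambda\sum_{e=2}^{N-2}\phi_e^2\ln(\lambda s_e).
\end{aligned}$$
This is (5).

A step can make $s_1$ or $s_{N-1}$ negative, so we also consider a corrected sequence. It starts at the ramp and uses the same matrices $\Theta$. After each step, we set $v_1=v_2$ if $s_1<0$, and $v_N=v_{N-1}$ if $s_{N-1}<0$. The corrected vectors are increasing, and corrections do not change $\Phi$. After $k$ steps, (5) and Jensen's inequality give
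$$v_N-v_1\ge\sum_{e=2}^{N-2}\phi_e^2s_e\ge\frac n2e^{\Phi(v)}\ge\frac n2\lambda^k.\tag{6}$$

It remains to bound the corrections. The length of the list $(s_0,\dots,s_N)$ is $\|\mathcal Lv\|_1$, which equals $2$ for the ramp. A relaxation step does not increase it, because
$$\mathcal Lv'=(I-\Theta+\mathcal A\mathcal D^{-1}\Theta)\mathcal Lv$$
and this matrix is column-stochastic. A correction clips the list to $[0,\infty)$. By (C), the maximum norms of all corrections sum to at most $1$. Relaxation steps are row-stochastic, so $\|w-v\|_\infty\le1$. The theorem follows from (6). $\bullet$

## IV. A Lower Bound for Every Triggering Rule

With delays, an agent may transmit a value that is no longer between its old value and the current average of its neighbors. The next lemma bounds the total effect of all such departures, however many there are.

**Lemma 2.** *Consider (1)–(2) on any connected undirected graph, with any broadcast instants. For each integer $k\ge0$ there is a vector $w$, obtained from $x(0)$ by $k+1$ relaxation steps, such that*
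$$\|e^{-akd}x(kd)-w\|_\infty\le\tfrac12\|\mathcal Lx(0)\|_1.$$

*Proof.* For an arbitrary array $Z=(z^0,\dots,z^{p+1})$ of vectors, let $\ell_i(Z)$ be the length of the list
$$z_i^0,\ z_i^1,\ \dots,\ z_i^{p+1},\ (Wz^0)_i.\tag{7}$$
Put $M(Z)=\sum_iN_i\ell_i(Z)$. Then $M(Z(0))=\|\mathcal Lx(0)\|_1$.

We claim that $M(S_\mu Z)\le M(Z)$ for every array $Z$. The new list of agent $i$ arises from (7) by four operations.

1. The entry $z_i^{p+1}$ moves toward $(Wz^0)_i$ without passing it. This does not increase the length.
2. A copy of $z_i^p$ or, if the agent broadcasts, of the moved entry is inserted between these two entries. The length is unchanged.
3. The first entry is deleted. The length decreases by $b_i=|z_i^1-z_i^0|$.
4. The last entry becomes $(Wz^1)_i$. The length increases by at most $(Wb)_i$.

The claim follows because $\sum_iN_i(Wb)_i=\sum_iN_ib_i$.

Let $QZ$ be obtained by clipping each list (7) to the interval between its first and last entries. This leaves $z^0$ unchanged. By (C),
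$$M(QZ)\le M(Z)-2\|QZ-Z\|_\infty.\tag{8}$$

Now start a second sequence at $\hat Z(0)=Z(0)$. Apply the matrices $S_\mu$ of the given execution, and apply $Q$ on reaching each multiple of $p$. By the claim and (8), the displacements caused by $Q$ sum to at most $M(Z(0))/2$. Since the $S_\mu$ are row-stochastic,
$$\|Z(\mu)-\hat Z(\mu)\|_\infty\le\tfrac12\|\mathcal Lx(0)\|_1\qquad\text{for all }\mu.$$

Let $v^k$ be block $0$ of $\hat Z(kp)$. Because of the clipping, every block of $\hat Z(kp)$ is the result of one relaxation step from $v^k$. Block $p$ is shifted to position $0$ during the next $p$ samples, so it equals $v^{k+1}$. Since $v^0=x(0)$, we may take $w$ to be block $p+1$ of $\hat Z(kp)$. $\bullet$

**Theorem 2.** *Consider (1)–(2) on the path with $N\ge5$, and let $x(0)$ be the ramp. For any broadcast instants and all integers $k\ge0$,*
$$x_N(kd)-x_1(kd)\ge e^{akd}\Big(\frac{N-2}2\cos^{k+1}\frac{\pi}{N-2}-4\Big).\tag{9}$$
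*Consequently there is an absolute constant $C_0$ such that, for all $a,d>0$,*
$$\ln\Gamma^*\ge(\vartheta-1)^+\ln N-C_0\vartheta.\tag{10}$$

*Proof.* The ramp has $\|\mathcal Lx(0)\|_1=2$. Lemma 2 and Theorem 1 give (9).

Since $\Gamma^*\ge1$, it suffices to prove (10) for $\vartheta>1$ and $N\ge40$. Choose
$$k+1=\Big\lfloor\frac{\ln(n/16)}{\ln(1/\lambda)}\Big\rfloor.$$
The parenthesis in (9) is then at least $4$, so $\Gamma^*\ge4e^{\vartheta\gamma k}/(N-1)$. Finally, $\ln(1/\lambda)=\gamma(1+O(1/N))$ gives $\gamma k\ge\ln N-C_0$. $\bullet$

*Remark.* The guarantee in [3] is expressed through $V=Px^T\mathcal Lx$. For the ramp, the Cauchy–Schwarz inequality gives $V(t)/V(0)\ge(x_N(t)-x_1(t))^2/(N-1)^2$, so (9) also bounds the peak of $V$. Moreover, (9) scales with the initial state. A fixed additive allowance, as in practical consensus, therefore does not remove the overshoot.

*Remark.* The proof allows $\omega_i\in[0,1]$ to change at every sample. It thus covers adaptive gains and input saturation within that range.

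A simpler and weaker bound holds on every graph.

**Proposition 1.** *On any connected undirected graph, let $\nu$ be the smallest nonzero eigenvalue of $I-W$. Every design satisfies $\Gamma\ge\frac12e^{ad\lfloor1/(2\nu)\rfloor}$.*

*Proof.* Let $x(0)=f$ be an eigenvector for $\nu$, so that $\min f<0<\max f$. We claim that, for $\mu\le kp$,
$$f_i-k\nu\max f\le\xi_i(\mu)\le f_i-k\nu\min f.$$
This is clear for $k=0$. The states up to sample $(k+1)p$ use only values broadcast by sample $kp$. Since $Wf=f-\nu f$, the averages in (4) satisfy the claim with $k+1$ in place of $k$. So do their convex combinations with $f_i$, which completes the induction. Hence $\operatorname{osc}\xi(kp)\ge(1-k\nu)\operatorname{osc}f$. Take $k=\lfloor1/(2\nu)\rfloor$. $\bullet$

## V. A Triggering Rule That Attains the Bound

Inequality (9) becomes vacuous after about $\gamma^{-1}\ln N$ delays. This section shows that a trigger can indeed overtake ordinary averaging at that point.

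**Theorem 3.** *For each integer $J\ge2$ there is a constant $C_J$ with the following property. On the path with $N\ge C_J$, and for any $a,d>0$, there is a design with*
$$\ln\Gamma\le(\vartheta-1)^+\ln N+C_J(1+\vartheta)+\begin{cases}0,&8\vartheta\le J^2,\\ 4J^{-2}\vartheta\ln N,&8\vartheta>J^2.\end{cases}\tag{11}$$
*Under this design $\operatorname{osc}x(t)\to0$ exponentially, and all inter-event times exceed $d$. Each agent uses only the design parameters, its index, the common clock, its own state and its neighbors' models.*

**Corollary 1.** *Consider (1)–(2) on the path as $N\to\infty$.*

*(a) If $\vartheta$ stays bounded, then $\Gamma^*$ lies between two positive constant multiples of $N^{(\vartheta-1)^+}$.*

*(b) If $a$ and $d$ are fixed, then $\ln\Gamma^*=(2/\pi^2+o(1))\,adN^2\ln N$.*

*Proof.* Combine (10) and (11). For (a), fix $J$ with $J^2\ge8\sup\vartheta$. For (b), divide by $\vartheta\ln N$, let $N\to\infty$, and then let $J\to\infty$. $\bullet$

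### A. Three Moves

Put $m=\lfloor N/2\rfloor$. We define three ideal operations on a vector $z$ of scaled model states. The *cost* of a move is its ideal duration in units of $d$.

- **Round$(S)$**, of cost $1$, replaces $z_i$ by $(Wz)_i$ for all $i\in S$.
- **Capture$(S,k)$** has cost $2k$. Let $z'$ be the result of Round$(S)$. Each agent $i$ in a chosen set takes any chosen value between $(W^kz)_i$ and $(W^kz')_i$. The other agents take the values $(W^{k-1}z')_i$.
- **Inversion**, of cost $3$, changes three entries:
$$\begin{aligned}
z'_{m-1}&=\tfrac12z_{m-2}+\tfrac14z_{m-1}+\tfrac14z_{m+1},\\
z'_m&=\tfrac14z_{m-2}+\tfrac18z_{m-1}+\tfrac58z_{m+1},\\
z'_{m+1}&=\tfrac12z_m+\tfrac12z_{m+2}.
\end{aligned}\tag{12}$$

Every move takes convex combinations and commutes with the maps $z\mapsto\alpha z+\beta\mathbf 1$.

The inversion reverses a step. If $z_i=-5$ for $i\le m$ and $z_i=4$ for $i>m$, then
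$$(z'_m,z'_{m+1})=-\tfrac18(-5,4).\tag{13}$$

A *plan* is a finite sequence of moves. Let $z^{[j]}$ be the vector after $j$ moves, and let $k_j$ be their total cost.

**Lemma 3.** *Suppose that every $z$ with $\operatorname{osc}z=1$ has a plan, of cost bounded independently of $z$, such that*
$$e^{adk_j}\operatorname{osc}z^{[j-1]}\le B\ \text{ for every }j,\qquad e^{adk_j}\operatorname{osc}z^{[j]}\le\tfrac14\ \text{ for the last }j.\tag{14}$$
*Then some design has $\Gamma\le2Be^{2adN}$ and the properties listed after (11).*

*Proof.* Let $q$ be a large integer. Choose
$$p=q^5,\qquad\omega_{m+1}=q^{-3},\qquad\omega_i=q^{-1}\quad(i\ne m+1).$$
A *pause* consists of $q^4$ samples with no message in transit, and lasts $d/q$. Let $R(\mu)$ be the difference between the largest and smallest entries of $Z(\mu)$. It is nonincreasing, and $\operatorname{osc}x(t)\le e^{at}R(\mu)$ for $t\ge t_\mu$.

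The design works in cycles. A cycle starts at a time $t_0$ with no message in transit, with model vector $z$ and with $R=R_0$. It begins with a pause and then executes the suitably scaled plan for $z$, pausing after each move. If $z$ is constant, the plan is a single round.

Below, $\approx$ means equality up to $O(R_0/q)$, with $N$ and the bound on the cost fixed. By (4), $\xi\approx Wz$ after each pause, where $z$ is the current model vector. Samples are counted from the start of the move.

*Round.* The agents in $S$ broadcast at sample $0$.

*Capture.* The agents in $S$ broadcast at sample $0$. Put $v^0=z$ and $v^1=z'$. For $l=1,\dots,2k-2$, all agents broadcast at sample $l(p+1)$, and we call the transmitted vector $v^{l+1}$. At that sample $v^l$ has acted for only one step of (4), after the states had settled under $v^{l-1}$. Hence $v^{l+1}\approx Wv^{l-1}$, and
$$v^{2k-2}\approx W^{k-1}z,\qquad v^{2k-1}\approx W^{k-1}z'.$$
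At $r$ samples after the arrival of $v^{2k-1}$,
$$\xi_i\approx(W^kz')_i+(1-\omega_i)^r(W^kz-W^kz')_i.$$
The numbers $(1-\omega_i)^r$, $1\le r\le q^4$, come within $1/q$ of every point of $[0,1]$. Each chosen agent broadcasts at the appropriate $r$.

*Inversion.* There are four broadcasts.

| Sample | Agent | Value, up to $\approx$ |
|---|---|---|
| $0$ | $m$ | $b=(z_{m-1}+z_{m+1})/2$ |
| $p+q^2$ | $m-1$ | $b'=(z_{m-2}+b)/2$ |
| $p+2q^2$ | $m+1$ | $(z_m+z_{m+2})/2$ |
| $2p+2q^2$ | $m$ | $(b'+z_{m+1})/2$ |

Agents $m-1$ and $m$ settle within $q^2$ samples. In $2q^2$ samples the slow agent $m+1$ covers at most a fraction $2/q$ of its response to $b$. Its message does not affect $\xi_m$ until after the fourth broadcast. This gives (12).

In all cases, consecutive broadcasts of an agent are more than $p$ samples apart.

Convex combinations do not amplify errors. Thus, as $q\to\infty$, move $j$ and its pause end at time $t_0+k_jd+o(1)$, with $R\le\operatorname{osc}z^{[j]}+o(1)R_0$. These estimates are uniform in $z$. By (14), for large $q$ the quantity $e^{a(t-t_0)}R$ stays below $2BR_0$ during the cycle and is at most $R_0/2$ at its end. Cycles have bounded duration, so synchronization is exponential.

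It remains to make the rule local. We use the observability of linear iterations, an idea from [17]. Before the first cycle, insert a pause and $N$ rounds of all agents, each followed by a pause. This takes at most $2Nd$ time units and costs a factor of at most $e^{2adN}$.

Let $b^0=x(0)$, and let $b^l$ be the scaled vector sent in round $l$. By (4), $b_i^{l+1}$ is a known linear combination of $b_i^0$ and $(Wb^0)_i,\dots,(Wb^l)_i$, in which the last coefficient is nonzero. So the values of agent $i$ up to index $l+1$ determine these averages. Together with the values of one neighbor, they determine those of the other neighbor up to index $l$.

Each agent knows its own and its neighbors' values up to index $N$. Working outward along the path, it recovers $x(0)$. It can then simulate the whole execution and compute its own broadcast instants. $\bullet$

### B. Proof of Theorem 3

We construct a plan for any $z$ with $\operatorname{osc}z=1$. The plan first creates a step at the middle of the path. It then inverts the step repeatedly, so that selected agents cross a common level and can be frozen there. The frozen agents cut the path into short pieces, which relax quickly.

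Throughout, $C$ denotes constants that depend only on $J$, and $N$ is large in terms of $J$. To *relax with $K$ fixed* means to repeat the round of all agents outside $K$.

**Stage 1: creating a difference across the middle edge.** Let $\alpha$ and $\beta$ be the degree-weighted means of $z$ over $\{i\le m\}$ and $\{i>m\}$. Either some $j\le m$ has $|z_j-\beta|\ge1/4$, or some $j>m$ has $|z_j-\alpha|\ge1/4$. Otherwise $|\alpha-\beta|<1/4$ and $\operatorname{osc}z<3/4$.

Relax with $\{j\}$ fixed. By Lemma 1(a) with $L=2N$, after $3N^2$ rounds all entries would be within $1/8$ of $z_j$. The sum of $N_iz_i$ over the half not containing $j$ would then have changed by at least $(N-2)/8$. One round changes that sum by $\pm(z_{m+1}-z_m)$. Hence we can stop within $3N^2$ rounds with
$$H:=|z_{m+1}-z_m|\ge\frac{N-2}{24N^2}\ge\frac1{30N}.$$

**Stage 2: flattening the halves.** Relax with $\{m,m+1\}$ fixed for $T=\lceil\gamma^{-1}\ln(1/H)\rceil$ rounds. Note that $e^{\gamma T}\le2/H\le60N$. By Lemma 1(a) with $L=N$, after $k\le T$ rounds
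$$\operatorname{osc}z\le H+10e^{-\gamma k}\le12e^{-\gamma k}.\tag{15}$$
At the end, $\operatorname{osc}z\le11H$. To describe the remaining moves, change coordinates affinely so that $(z_m,z_{m+1})=(-5,4)$. From now on $\operatorname{osc}z\le99$ and $|z_i|\le99$.

**Stage 3: freezing $2J$ agents at zero.** Put
$$\ell=\Big\lfloor\frac N{2J}\Big\rfloor,\qquad r_t=1+(J-t)\ell,\qquad\sigma_t=\big(-\tfrac18\big)^{t-1},\qquad\epsilon=\frac{8^{-J}}J.$$
Start with $K=\{m,m+1\}$. For $t=1,\dots,J$, do the following.

1. Relax with $K$ fixed until $\|z-z^K\|_\infty\le\epsilon$.
2. Perform an inversion.
3. Bring the entries at $m-r_t$ and $m+1+r_t$ to zero without changing those in $K$, and add these two agents to $K$.

Step 1 costs at most $CN^2$, by Lemma 1(a). We show by induction that step 3 is possible at cost $CN^2$, and that before inversion $t$ the pair $(z_m,z_{m+1})$ is within $2(t-1)\epsilon$ of $\sigma_t(-5,4)$.

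After step 1, the slopes of $z^K$ on either side of the middle edge are at most $99/\ell\le\epsilon/2$ in modulus. So $z_{m-2},z_{m-1},z_m$ are within $2t\epsilon$ of $-5\sigma_t$, and $z_{m+1},z_{m+2},z_{m+3}$ are within $2t\epsilon$ of $4\sigma_t$. By (12) and (13), the new pair is within $2t\epsilon$ of $\sigma_{t+1}(-5,4)$. In particular, both entries change sign. Before and after the inversion, their moduli are at least $4\cdot8^{-J}-2J\epsilon=2J\epsilon$.

Consider $j=m-r_t$. We have $z_j^K=z_m$ if $t=1$, and $z_j^K=z_m\ell/r_{t-1}$ otherwise. In both cases $z_j^K$ has the sign of $z_m$, and $|z_j^K|\ge|z_m|/J\ge2\epsilon$. Also $(Wz^K)_j=z_j^K$. Therefore
$$(Wz)_j\text{ has the sign of }z_m\text{ whenever the left half is within }\epsilon\text{ of }z^K.\tag{16}$$
The same holds on the right, for $m+1+r_t$ and $z_{m+1}$.

Immediately after the inversion, these two averages still have their old signs. For $t<J$ the inversion does not change them. For $t=J$ they are within $2J\epsilon=|\sigma_J|/4$ of $-\frac{35}{16}\sigma_J$ and $\frac74\sigma_J$, respectively.

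Now repeat Round$(S)$ with $S=\{i<m\}\setminus K$. By Lemma 1(a) and (16), within $CN^2$ rounds there is a round $z\mapsto z'$ for which zero lies between $(Wz)_j$ and $(Wz')_j$. Replace that round by Capture$(S,1)$, giving agent $j$ the value zero. This does not affect the right half, which is treated next in the same way. The induction is complete.

Stages 1 and 3 cost at most $CN^2$, and no move increases the oscillation. Since $ad=\vartheta\gamma$, (15) shows that the first condition in (14) holds so far, in the original coordinates, with
$$B_0=12e^{C\vartheta}\max_{0\le k\le T}e^{(\vartheta-1)\gamma k}\le12e^{C\vartheta}(60N)^{(\vartheta-1)^+}.\tag{17}$$

Let $K_0$ be the set of the $2J$ agents frozen at zero. It contains $m-1$ and $m+2$. Each end of the path is within distance $\ell+J\le2\ell$ of $K_0$. Thus Lemma 1(a) applies to $K_0$, and to any larger set, with $L=2N/J$.

**Stage 4, when $8\vartheta\le J^2$.** Relax with $K_0$ fixed. Since $z^{K_0}=0$, $k$ rounds multiply the oscillation by at most $10e^{-J^2\gamma k/4}$. The growth factor $e^{adk}$ is at most $e^{J^2\gamma k/8}$. After a number of rounds bounded independently of $z$, both conditions in (14) hold, with $B=10e^{ad}B_0$.

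**Stage 4, when $8\vartheta>J^2$.** Relax with $K_0\cup\{m,m+1\}$ fixed for $\lceil4\ln(500N)/(J^2\gamma)\rceil$ rounds. Then $|z_i|\le1/N$ for $i\ne m,m+1$.

Let $z'$ be the result of Round$(\{m\})$. The entry $z'_m=z_{m+1}/2$ has the sign opposite to $z_m$, so $\delta=z'_m-z_m$ satisfies $|\delta|\ge8^{-J}$. Also $\|z\|_1,\|z'\|_1\le200$.

Choose an even $k$ with $N^2\le k\le CN^2$ and $1000e^{-\gamma k}\le8^{-J}$. By Lemma 1(b), there is a number $\bar z$ such that, for every $i$ of the same parity as $m$,
$$|(W^kz)_i-\bar z|\le\frac{|\delta|}{N-1},\qquad\Big|(W^kz')_i-\bar z-\frac{2\delta}{N-1}\Big|\le\frac{|\delta|}{N-1}.$$
Hence Capture$(\{m\},k)$ can give all these agents the value $\bar z+\delta/(N-1)$. One round of the remaining agents makes the vector constant.

This stage costs at most $4J^{-2}\gamma^{-1}\ln N+CN^2$. So (14) holds with $B=B_0N^{4\vartheta/J^2}e^{C\vartheta}$.

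In both cases, (11) follows from Lemma 3, (17) and $adN\le\vartheta$. $\bullet$

*Remark.* For $\vartheta<1$ a much simpler design suffices. Keep agent $\lceil N/2\rceil$ silent and repeat the round of all the others. Lemma 1(a) with $L=N$ gives (14) with $B=10e^{ad}$. Rounds need no slow agent, so a common gain with $\omega_i=N_i/(2q)$ can be used. The schedule is periodic and independent of the state, so no initial learning is needed. Hence the common-gain law of [3], with a large gain and fast sampling, achieves $\Gamma\le20e^{ad}$ for every $d<d_*$. By (3), this enlarges the admissible delay by a factor of order $N$.

*Remark.* The same bounds govern the worst case over time-varying delays of at most $d$, if receivers may hold a time-stamped message until its age is $d$. Holding reduces every realization to the constant delay, which is itself a possible realization.

*Remark.* The design of Theorem 3 serves to show that Theorem 2 cannot be improved. It reconstructs the initial state from exact data, and no robustness to noise is claimed.

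## VI. Example

Take $a=0.125$ and $d=0.014$, which are the growth rate and the delay bound in the example of [3]. Consider scalar agents on a path.

Condition (3) fails for $N\ge17$. In contrast, $\vartheta<1$ for all $N\le53$, and there the periodic design of Section V has overshoot below $21$.

For longer paths, dividing (9) by $N-1$ gives the following bounds. They hold for every triggering rule, every sampling period and all gains satisfying (2).

| $N$ | $k$ used in (9) | Lower bound on $\Gamma^*$ |
|---|---|---|
| $102$ | $4400$ | $37$ |
| $152$ | $12700$ | $1.8\times10^{7}$ |
| $202$ | $25000$ | $2.8\times10^{16}$ |

## VII. Conclusions

For unstable scalar agents on a long path with non-oscillatory gains, the model-based control law of [3] has a sharp delay threshold $d_*=\pi^2/(2aN^2)$. Below it, periodic broadcasts keep the overshoot bounded independently of $N$. At a fixed multiple $\vartheta>1$ of the threshold, synchronization is still possible, but the least overshoot has order $N^{\vartheta-1}$.

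The matching design above the threshold uses unequal gains. The lower bound applies to a common gain as well, but we have not shown that it is attained in that case. Sharp results for oscillatory gains, higher-order agents and other graphs also remain open.

## Appendix

*Proof of Lemma 1.* Part (a) is trivial for $k=0$, so let $k\ge1$ and $\rho=e^{-\pi^2k/(2L^2)}$. Since $\cos s\le e^{-s^2/2}$ on $[0,\pi/2]$, every positive integer $L'\le L$ satisfies
$$\sum_{l=1}^{L'-1}\Big|\cos\frac{\pi l}{L'}\Big|^k\le2\sum_{l\ge1}\rho^{l^2}\le\frac{2\rho}{1-\rho}.\tag{18}$$

(a) The iteration fixes $z^K$. The error $z-z^K$ vanishes on $K$, and its maximum norm never exceeds the initial value of $\operatorname{osc}z$. On a gap of length $L'$, expand the initial error in the vectors $\sin(\pi li/L')$, $1\le l<L'$. The coefficients have modulus at most $2\operatorname{osc}z$, and each step multiplies them by $\cos(\pi l/L')$. An end segment reduces to a gap of twice its length by reflection about the end node. By (18), the final error is at most
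$$\min\Big\{1,\frac{4\rho}{1-\rho}\Big\}\operatorname{osc}z\le5\rho\operatorname{osc}z.$$

(b) The eigenvectors of $W$ are $\cos(\pi l(i-1)/(N-1))$, $0\le l\le N-1$, with eigenvalues $\cos(\pi l/(N-1))$. They are orthogonal for the weights $N_i$. Their squared norms are $2(N-1)$ for $l=0,N-1$, and $N-1$ otherwise. In the expansion of $(W^k)_{ij}$, the terms $l=0,N-1$ give the stated main term. By (18) with $L=N$, the others contribute at most $4\rho/((1-\rho)(N-1))$, where $\rho=e^{-\gamma k}<1/5$. $\bullet$

## References

[1] C. Nowzari, E. Garcia and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, 2019; arXiv:1712.00429.

[2] E. Garcia, Y. Cao and D. W. Casbeer, "Decentralized event-triggered consensus with general linear dynamics," *Automatica*, 2014.

[3] E. Garcia, Y. Cao and D. W. Casbeer, "Periodic event-triggered synchronization of linear multi-agent systems with communication delays," arXiv:1504.03582.

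[4] W. P. M. H. Heemels, M. C. F. Donkers and A. R. Teel, "Periodic event-triggered control for linear systems," *IEEE Trans. Automatic Control*, 2013.

[5] E. Garcia, Y. Cao, X. Wang and D. W. Casbeer, "Decentralized event-triggered consensus of linear multi-agent systems under directed graphs," arXiv:1502.03500.

[6] T. Qi, L. Qiu and J. Chen, "MAS consensus and delay limits under delayed output feedback," *IEEE Trans. Automatic Control*, 2017.

[7] R. Pates and K. Yamamoto, "Sensitivity function trade-offs for networks with a string topology," arXiv:1809.07230.

[8] Q. Fang, M. Diagne and Y. Zhu, "When classical predictors fail: an exact network outflow predictor for heterogeneous multi-agent systems with communication delays," arXiv:2512.24735.

[9] S. Boyd, P. Diaconis, J. Sun and L. Xiao, "Fastest mixing Markov chain on a path," *Amer. Math. Monthly*, 2006.

[10] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

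[11] M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick, "Maximum overhang," *Amer. Math. Monthly*, 2009.

[12] L. Florescu, Y. Peres and M. Z. Rácz, "Optimal control for diffusions on graphs," *SIAM J. Discrete Math.*, 2018.

[13] J. M. Hendrickx, G. Shi and K. H. Johansson, "Finite-time consensus using stochastic matrices with positive diagonals," arXiv:1302.6668.

[14] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[15] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, 1958.

[16] S. Friedland and S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications," *Duke Math. J.*, 1975.

[17] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation and consensus using linear iterative strategies," *IEEE J. Selected Areas in Communications*, 2008.
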